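# A product inequality for concentration functions of $n$-fold convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $H$ be distributions on the line, and let $F$ have a component $U$ of weight $q$. Let $B$ be at least the natural scale of a sum of $nq$ summands with law $U$. We show that the concentration function of $HF^n$ at any $b\le B$ is bounded, up to an absolute constant, by its own value at $B$ times the classical compound Poisson bound at $b$. There is no remainder term and no moment condition. If $U$ has finite variance, we also estimate the ratio of the values at two arguments below the natural scale, with error terms of optimal order. These results sharpen the multiplicative inequality of Götze and Zaitsev (2000). A variant without restriction on $B$ is proved when $H$ is a convolution square.

## 1. Introduction

We begin with notation. The set of probability distributions on $\mathbf R$ is denoted by $\mathfrak F$, and the unit mass at $a$ by $E_a$, with $E=E_0$. Products and powers of measures are convolutions. For a finite nonnegative measure $R$ we write $\widehat R(t)=\int e^{itx}R\{dx\}$ and
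$$Q(R,b)=\sup_xR\{[x,x+b]\},\qquad D(R,b)=\int\min\{x^2b^{-2},1\}\,R\{dx\}.$$
For $R\in\mathfrak F$, the symmetrization $\widetilde R$ has characteristic function $|\widehat R|^2$, and the compound Poisson law $e(\lambda R)$ has characteristic function $\exp\{\lambda(\widehat R-1)\}$. The letter $c$ stands for positive absolute constants, which may change from one occurrence to the next, and $c(F)$ for constants depending only on $F$.

Upper bounds for $Q(F^n,b)$ go back to Lévy and Doeblin and were developed by Kolmogorov, Rogozin, Le Cam, Esseen, Kesten and Arak; see Arak and Zaitsev (1988). Later work includes connections with the Littlewood–Offord problem (Götze, Eliseeva and Zaitsev (2018)) and asymptotically extremal bounds (Kurauskas (2026)). Our subject is the comparison of the values of a concentration function at a small and at a large argument.

Throughout, $H,U,V\in\mathfrak F$, $n\ge1$, and
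$$F=qU+pV,\qquad 0<q\le1,\qquad p=1-q,\qquad m=nq. \tag{1.1}$$
Let $X$ have distribution $U$. Götze and Zaitsev (2000), cited below as GZ, extended a result of Götze and Zaitsev (1998) as follows. Suppose that $\mathbf EX=0$, $0<\sigma^2=\mathbf EX^2<\infty$ and $b\ge\sigma^{-2}\mathbf EX^2\min\{|X|,\sigma\sqrt n\}$. Then, for integers $0\le r<n$,
$$Q(HF^n,b)\le\frac{cb}{\sigma\sqrt m}\,Q(HV^r,\sigma\sqrt n)+\min\Big\{1,\frac{cb}{\sigma\sqrt{n-r}}\,Q(H,\sigma\sqrt n)\Big\}\mathbf P\{\mu<r\}, \tag{1.2}$$
where $\mu$ is binomial with parameters $n$ and $p$. In particular,
$$Q(HF^n,b)\le\frac{cb}{\sigma\sqrt m}\,Q(H,\sigma\sqrt n). \tag{1.3}$$

We remove the remainder term, the moment assumption and the lower bound on $b$, and we put the distribution $HF^n$ itself on the right-hand side. Define
$$W=e\big(\tfrac m2\widetilde U\big),\qquad \widehat W(t)=\exp\big\{-\tfrac m2\big(1-|\widehat U(t)|^2\big)\big\}. \tag{1.4}$$
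Since $|\widehat F|^n\le\widehat W$, the inequalities (2.3) and (2.4) below give the classical estimate
$$Q(HF^n,b)\le c\,Q(W,b). \tag{1.5}$$
Our main result multiplies this estimate by a second concentration function.

**Theorem 1.** *Assume (1.1), and let $B>0$ satisfy*
$$m\,D(\widetilde U,B)\le2. \tag{1.6}$$
*Then, for all $0\le b\le B$,*
$$Q(HF^n,b)\le c\,Q(W,b)\,Q(HF^n,B). \tag{1.7}$$

For every $U$, condition (1.6) holds when $B$ is large enough. If $U$ has variance $\sigma^2\in(0,\infty)$, it holds for $B=\sigma\sqrt m$. The factor $Q(W,b)$ reflects the arithmetic structure of $U$ and may be far smaller than $m^{-1/2}$.

Under the moment assumption of GZ, the inequality can be refined to an approximate identity.

**Theorem 2.** *Assume (1.1), $\mathbf EX=0$ and $0<\sigma^2=\mathbf EX^2<\infty$. Put*
$$B=\sigma\sqrt m,\qquad \ell=\sigma^{-2}\,\mathbf EX^2\min\{|X|,B\}. \tag{1.8}$$
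*Then, for all $0<b\le L\le B$,*
$$\left|\frac{L\,Q(HF^n,b)}{b\,Q(HF^n,L)}-1\right|\le c\Big(\frac\ell b+\frac{L^2}{B^2}\Big). \tag{1.9}$$

Limit theorems for ratios, with a fixed distribution and $n\to\infty$, were proved by Stone (1966) for probabilities and by Rogozin (2001) for concentration functions. The estimate (1.9) holds for each $n$, uniformly in $H$ and $V$, however small $Q(HF^n,L)$ may be. Taking $L=B$ and using (2.2), we get the following.

**Corollary 1.** *Under the conditions of Theorem 2, for $\ell\le b\le B$,*
$$\frac b{2B}\,Q(HF^n,B)\le Q(HF^n,b)\le\frac{cb}B\,Q(HF^n,B). \tag{1.10}$$
*The upper bound also holds for $b>B$.*

The upper bound contains (1.3). The lower bound shows that for $\ell\le b\le B$ it is never worse, up to an absolute constant, than (1.2) or any other valid estimate.

It can be much better than (1.2). Take $H=E$, $U=\frac12(E_{-1}+E_1)$, $V=E_{4n}$, $p=\frac12$ and $b=1$. For every $r$, the right side of (1.2) is at least $cn^{-1/2}$. On the other hand, an interval of length $B$ meets the support of at most one of the measures $U^{n-k}V^k$. Hence $Q(F^n,B)\le cn^{-1/2}$, and (1.10) gives $Q(F^n,1)\le c/n$.

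The next corollary uses Theorem 1 at $b=0$, where (1.2) does not apply.

**Corollary 2.** *Let $F$ have atoms at $a_0,\dots,a_d$, where $d\ge1$ and $a_1-a_0,\dots,a_d-a_0$ are linearly independent over the rationals. Then*
$$Q(F^n,0)\le c(F)\,n^{-d/2}\,Q(F^n,\sqrt n)\le\frac{c(F)}{n^{(d+1)/2}\sqrt{D(\widetilde F,\sqrt n)}}. \tag{1.11}$$
*In particular, $Q(F^n,0)=o(n^{-d/2})$ if $F$ has infinite variance.*

For $d=1$, the final bound in (1.11) follows from Theorem 1 of Götze and Zaitsev (1998).

The factor $Q(W,b)$ in Theorem 1 leaves little room for improvement.

**Proposition 1.** *(a) Let $p\ge\frac12$. For every $U$, $n$ and $b>0$ there is a point $a$ such that $Q(F^n,b)\ge c\,Q(W^6,b)$ for $V=E_a$.*

*(b) For any $\theta>1$, Theorem 1 becomes false if $W$ is replaced by $e(\frac{\theta m}2\widetilde U)$, even with a constant depending on $\theta$.*

Both error terms in (1.9) have the right order. For $F=U=\frac12(E_{-1}+E_1)$, $H=E$, $b=2k$ and $L=2k+1$, the left side of (1.9) equals $1/b=\ell/b$. For a normal law $F=U$, $H=E$ and $b=L/2$, it is asymptotic to $L^2/(32B^2)$ as $L/B\to0$.

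It also matters that the factors of $F^n$ are identical. Let $U=\frac12(E_{-1}+E_1)$ and $F_i=\frac13U+\frac23E_{4^in}$. The $2^n$ terms in the expansion of $F_1\cdots F_n$ have supports at mutual distances at least $2n$, and the heaviest term is an atom. So $Q(F_1\cdots F_n,b)=(2/3)^n$ for all $0\le b\le n$, and the analogue of (1.7) fails.

Under (1.6) we have $\widehat W(t)\ge e^{-2}$ for $|t|\le1/B$, so that $Q(W,B)\ge c$. Thus Theorem 1 says that the ratio of the concentrations at $b$ and $B$ is no larger for $HF^n$ than for $W$, up to a constant. In this form, part of the result survives without (1.6).

**Theorem 3.** *Assume (1.1). For arbitrary $B>0$ and $0\le b\le B$,*
$$Q(HW,b)\le c\,\frac{Q(W,b)}{Q(W,B)}\,Q(HW,B), \tag{1.12}$$
$$Q(H^2F^n,b)\le c\,\frac{Q(W,b)}{Q(W,B)}\,Q(\widetilde HW,B). \tag{1.13}$$

With $H=F^k$, the inequalities (1.13) and (2.3) give
$$Q(F^{n+2k},b)\le c\,\frac{Q(W,b)}{Q(W,B)}\,B\int_{|t|\le1/B}|\widehat F(t)|^{2k}\,dt .$$
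This is a version of inequality (1.16) of GZ for arbitrary components $U$ and arbitrary pairs of arguments. Note that (1.13) is proved only for convolution squares $H^2$. We do not know whether an analogue holds for $HF^n$ with arbitrary $H$ when (1.6) is dropped.

Like GZ, we start from the binomial expansion of $F^n$. GZ estimate each term separately, by means of non-uniform bounds in the central limit theorem. We instead compare blocks of terms with shifts of the whole sum (Lemma 1), and then apply Esseen's method on each unit interval of frequencies (Lemmas 2 and 3).

Theorem 3 rests on Lemma 4, which is a form of the correlation inequality of Ginibre (1970) and is proved by his method. Regev and Stephens-Davidowitz (2017) obtained such an inequality for Gaussian sums over lattices. Price (2016) obtained it for compound Poisson laws on finite abelian groups and deduced the monotonicity of heat kernel ratios. Our derivation of (1.12) is close to that deduction.

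## 2. Proofs

For a finite nonnegative measure $R$, $S\in\mathfrak F$ and $b,L>0$ we have the elementary inequalities
$$Q(RS,b)\le Q(R,b),\qquad Q(R,b)\,Q(S,b)\le Q(RS,2b), \tag{2.1}$$
$$Q(R,L)\le(1+L/b)\,Q(R,b). \tag{2.2}$$
Esseen (1968) proved that
$$Q(S,b)\le cb\int_{|t|\le1/b}|\widehat S(t)|\,dt. \tag{2.3}$$
If $\widehat S\ge0$, then Parseval's identity and (2.2) give the well-known converse
$$b\int_{|t|\le1/b}\widehat S(t)\,dt\le c\int e^{-x^2/2b^2}S\{dx\}\le c\,Q(S,b). \tag{2.4}$$
Concentration functions are right-continuous, so in Theorems 1 and 3 it suffices to treat $b>0$.

We write $G=HF^n$. In Lemmas 1–3 we assume that
$$\mathbf EX=0,\qquad \sigma^2=\mathbf EX^2\le2/m,\qquad m\ge2^{11}. \tag{2.5}$$
In particular, $\sigma\le1/32$.

**Lemma 1.** *There are integers $0\le k_i\le2m$ and finite nonnegative measures $G_i$, $i=0,\dots,N$, such that $G=\sum_iU^{k_i}G_i$ and, for all $\frac14\le z\le1$,*
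$$\sum_iz^{k_i}Q(G_i,1)\le c\,Q(G,1)\exp\big\{-m(1-z)+\tfrac m4(1-z)^2\big\}. \tag{2.6}$$

*Proof.* Let $\pi_k=\binom nkq^kp^{n-k}$ for $0\le k\le n$, and $\pi_k=0$ otherwise. Then
$$G=\sum_k\pi_kHU^kV^{n-k}.$$
The sequence $(\pi_k)$ is log-concave. Its maximum $\pi^*$ is attained at some $k^*\le m+1$, and
$$J=\{k:\pi_k\ge\pi^*/2\}=\{l,l+1,\dots,l+w-1\}$$
for some $l\le k^*$ and $w\ge1$.

Since $k^*\pm w\notin J$, log-concavity gives $\pi_k\le2^{-j}\pi^*$ whenever $|k-k^*|\ge jw$, $j=0,1,\dots$. Summing over $k$ yields $1\le4w\pi^*$. Moreover, $w\pi^*\le2$, and $\pi^*\ge c/\sqrt m$ by Chebyshev's inequality. Therefore
$$w\pi^*\ge\tfrac14,\qquad w\le c\sqrt m,\qquad l\le2m,\qquad J\subset[0,cm]. \tag{2.7}$$

Let $N$ be the least integer with $Nw\ge l$. Split $\{0,\dots,n\}$ into the blocks
$$J_0=\{l,\dots,n\},\qquad J_i=\{k\ge0:\ l-iw\le k<l-(i-1)w\},\quad1\le i\le N,$$
and put
$$k_i=\min J_i,\qquad G_i=\sum_{k\in J_i}\pi_kHU^{k-k_i}V^{n-k},\qquad\rho_i=\frac2{\pi^*}\max_{k\in J_i}\pi_k .$$
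Then $G=\sum_iU^{k_i}G_i$ and $k_i\le l\le 2m$.

For $k\in J_i$ we have $\pi_k\le\rho_i\pi_{k+iw}$. Indeed, $\rho_0=2$, while $k+iw\in J$ for $i\ge1$. Hence, as measures,
$$U^{k_i+iw}G_i\le\rho_iV^{iw}\sum_{k\in J_i}\pi_{k+iw}HU^{k+iw}V^{n-k-iw}\le\rho_iV^{iw}G .$$
As $k_i+iw\in J$, the variance of $U^{k_i+iw}$ is at most $c$. By Chebyshev's inequality and (2.2), $Q(U^{k_i+iw},1)\ge c$. Now (2.1) and (2.2) give
$$Q(G_i,1)\le c\,Q(U^{k_i+iw}G_i,2)\le c\rho_i\,Q(G,1). \tag{2.8}$$

It remains to bound $\sum_i\rho_iz^{k_i}$. Put $K_0=K_1=J$ and $K_i=J_{i-1}$ for $2\le i\le N$. Each $K_i$ has $w$ elements. Every $k\in K_i$ satisfies $k\le k_i+2w$ and $\pi_k\ge\rho_i\pi^*/4$; for $i\ge2$ the latter holds because $\pi_k$ increases to the left of $k^*$. By (2.7),
$$\rho_iz^{k_i}\le16\,z^{-2w}\sum_{k\in K_i}\pi_kz^k .$$
No integer lies in more than two of the sets $K_i$, and $\log(1/z)\le4(1-z)$. Thus
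$$\sum_i\rho_iz^{k_i}\le32\,z^{-2w}(p+qz)^n\le32\exp\{8w(1-z)-m(1-z)\}.$$
Finally, $8w(1-z)\le\frac m4(1-z)^2+64w^2/m$, and $w^2/m\le c$. Together with (2.8) this proves (2.6). $\square$

For an integer $j$, define
$$z_j=\max\Big\{\tfrac14,\ \max_{|t-j|\le2}|\widehat U(t)|\Big\}.$$

**Lemma 2.** *Let $0\le k\le2m$ be an integer. Let $\psi$ be a function with Lipschitz constant at most $1$ that vanishes outside $[j-1,j+1]$. Then, for every finite nonnegative measure $R$ and every $x$,*
$$\Big|\int\psi(t)\,\widehat U(t)^k\,\widehat R(t)\,e^{-itx}dt\Big|\le c\,z_j^k\,Q(R,1).$$

*Proof.* We first find a real $\beta$ such that $h(t)=\widehat U(t)^ke^{-i\beta t}$ satisfies
$$|h(t)|+|h'(t)|\le c\,z_j^k,\qquad|t-j|\le1. \tag{2.9}$$
Recall that $|\widehat U'|\le\sigma\le1/32$ and $|\widehat U''|\le\sigma^2$.

If $|\widehat U(j)|\le1/8$, then $|\widehat U|\le3/16$ on $[j-2,j+2]$. In this case $\beta=0$ works, because $k(3/16)^{k-1}\le c\,4^{-k}$.

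Otherwise $|\widehat U|\ge1/16$ on $[j-2,j+2]$. On this interval write $\widehat U^k=e^{\alpha+i\vartheta}$ with real $C^2$ functions $\alpha$ and $\vartheta$. Then
$$|\alpha''+i\vartheta''|\le k\,(16\sigma^2+256\sigma^2)\le c.$$
Choose $\beta=\vartheta'(j)$. For $|t-j|\le1$ we get $|h'(t)|\le e^{\alpha(t)}(|\alpha'(t)|+c)$. By Taylor's formula,
$$\alpha(t)+|\alpha'(t)|\le\max\{\alpha(t-1),\alpha(t+1)\}+c\le k\log z_j+c .$$
This proves (2.9).

Now let $f(y)=\int\psi(j+s)h(j+s)e^{isy}ds$. The function $\psi(j+s)h(j+s)$ vanishes for $|s|\ge1$. By (2.9), its supremum norm and its Lipschitz constant are at most $cz_j^k$. The same is true after multiplication by $s$. Plancherel's theorem therefore gives
$$\int(1+y^2)\big(|f(y)|^2+|f'(y)|^2\big)\,dy\le c\,z_j^{2k}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{\nu\in\mathbf Z}\ \max_{\nu\le y\le\nu+1}|f(y)|\le\int\big(|f|+|f'|\big)\,dy\le c\,z_j^k .$$
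The integral in the lemma has modulus at most $\int|f(y-x+\beta)|\,R\{dy\}$. Splitting the line into unit intervals completes the proof. $\square$

**Lemma 3.** *Let $\psi$ be a Lipschitz function with compact support, and put*
$$\psi^*(t)=\operatorname*{ess\,sup}_{|s-t|\le4}\big(|\psi(s)|+|\psi'(s)|\big).$$
*Then, for every $x$,*
$$\Big|\int\psi(t)\,\widehat G(t)\,e^{-itx}dt\Big|\le c\,Q(G,1)\int\psi^*(t)\,\widehat W(t)\,dt. \tag{2.10}$$

*Proof.* Write $\psi=\sum_j\psi_j$, where $\psi_j(t)=\psi(t)\max\{1-|t-j|,0\}$. The Lipschitz constant $A_j$ of $\psi_j$ satisfies $A_j\le\psi^*(t)$ for $|t-j|\le3$. Apply Lemma 2 to each term $U^{k_i}G_i$ of Lemma 1 and then use (2.6). This gives
$$\Big|\int\psi_j(t)\widehat G(t)e^{-itx}dt\Big|\le cA_j\,Q(G,1)\,e^{-m\gamma(z_j)},\qquad\gamma(z)=1-z-\tfrac14(1-z)^2 .$$
We have $\gamma(z)\ge(1-z^2)/2$ and $\gamma(1/4)>1/2$. Since $\widehat W\ge e^{-m/2}$ everywhere, it follows that $e^{-m\gamma(z_j)}\le\widehat W(t_j)$ for some $t_j\in[j-2,j+2]$.

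Furthermore, $|(\log\widehat W)''|\le m\sigma^2\le2$. Hence $\widehat W\ge e^{-1}\widehat W(t_j)$ on at least one of the intervals $[t_j-1,t_j]$ and $[t_j,t_j+1]$. Consequently,
$$A_je^{-m\gamma(z_j)}\le c\int_{j-3}^{j+3}\psi^*(t)\,\widehat W(t)\,dt .$$
Summation over $j$ gives (2.10). $\square$

**Proof of Theorem 1.** By scaling, let $B=1$ and $0<b\le1$. If $m<2^{12}$, then $Q(W,b)\ge W\{0\}\ge e^{-m/2}\ge c$, and (1.7) is immediate. So let $m\ge2^{12}$.

By (1.6) and Fubini's theorem, there is a point $a$ with $\mathbf E\min\{(X-a)^2,1\}\le2/m$. Then $\varepsilon=\mathbf P\{|X-a|>1\}\le2/m$. Let $U_0$ be the conditional law of $X$ given $|X-a|\le1$. It is a component of $F$ of weight $q(1-\varepsilon)$. Put $m_0=m(1-\varepsilon)$. Then $m_0\ge2^{11}$, and the variance of $U_0$ is at most $2/m_0$.

A shift of $F$ changes no concentration function, so we may assume that $U_0$ has mean zero. Thus Lemma 3 applies with $U_0$, $m_0$ and $W_0=e(\frac{m_0}2\widetilde U_0)$ in place of $U$, $m$ and $W$. Moreover,
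$$1-|\widehat U(t)|^2=\int(1-\cos ty)\,\widetilde U\{dy\}\le(1-\varepsilon)^2\big(1-|\widehat U_0(t)|^2\big)+4\varepsilon,$$
which implies $\widehat W_0\le e^4\,\widehat W$.

Take $\psi(t)=\max\{1-b|t|,0\}$. Then $\psi^*\le2$, and $\psi^*$ vanishes for $|t|>5/b$. Also,
$$b\int\psi(t)\widehat G(t)e^{-itx}dt=\int\Big(\frac{\sin((y-x)/2b)}{(y-x)/2b}\Big)^2G\{dy\}\ge c\,G\{[x,x+b]\}.$$
From (2.10) and (2.4) we conclude that
$$Q(G,b)\le c\,Q(G,1)\,b\int_{|t|\le5/b}\widehat W(t)\,dt\le c\,Q(G,1)\,Q(W,b/5)\le c\,Q(G,1)\,Q(W,b).\qquad\square$$

In the next proof we use Selberg's functions (see Vaaler (1985)). For every bounded interval $I$ and every $T>0$ there are continuous integrable functions $\varphi_\pm$, with Fourier transforms vanishing outside $[-T,T]$, such that
$$\varphi_-\le\mathbf 1_I\le\varphi_+,\qquad\int|\varphi_\pm-\mathbf 1_I|\,dx\le2\pi/T. \tag{2.11}$$

**Proof of Theorem 2.** By scaling, let $B=1$, so that $m\sigma^2=1$. The left side of (1.9) never exceeds $L/b\le1/b$. We may therefore assume that $\ell\le2^{-10}$.

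Since $\mathbf EX^2\mathbf 1\{|X|\ge\sigma/2\}\ge\frac34\sigma^2$, we have $\ell\ge\frac34\min\{\sigma/2,1\}$. Hence $\sigma\le8\ell/3\le2^{-8}$, and (2.5) holds.

Put $T=1/(16\ell)\ge64$. For $1\le|t|\le4T$,
$$\big|\widehat U(t)-1+\tfrac12\sigma^2t^2\big|\le\mathbf E\min\{|tX|^3,t^2X^2\}\le|t|^3\sigma^2\ell\le\tfrac14\sigma^2t^2,$$
and $\sigma|t|\le2/3$. So $|\widehat U(t)|^2\le1-\sigma^2t^2/4$ for these $t$. Together with $\widehat W\le1$, this gives
$$\widehat W(t)\le2e^{-t^2/8},\qquad|t|\le4T. \tag{2.12}$$

Let $\tau$ be the continuous function that equals $1$ on $[-T,T]$, vanishes outside $[-2T,2T]$ and is linear on the two remaining intervals. Define the real smooth function
$$g(x)=\frac1{2\pi}\int\tau(t)\,\widehat G(t)\,e^{-itx}dt .$$
For $\psi(t)=\tau(t)$ and for $\psi(t)=t^2\tau(t)$ we have $\psi^*(t)\le c(1+t^2)\mathbf 1\{|t|\le4T\}$. Lemma 3 and (2.12) show that
$$\sup|g|+\sup|g''|\le c\,Q(G,1). \tag{2.13}$$

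Let $I=[x-b/2,x+b/2]$ and take $\varphi_\pm$ from (2.11). Since $\tau=1$ on $[-T,T]$, Fourier inversion gives $\int\varphi_\pm\,dG=\int\varphi_\pm\,g\,dy$. Hence
$$\Big|G\{I\}-\int_Ig\,dy\Big|\le\frac{2\pi}T\sup|g| .$$
By Taylor's formula,
$$\Big|\int_Ig\,dy-b\,g(x)\Big|\le\frac{b^3}{24}\sup|g''| .$$
Put $M=\sup_xg(x)$. Taking suprema over $x$ and using (2.13), we obtain
$$\big|b^{-1}Q(G,b)-M\big|\le c\,(\ell/b+b^2)\,Q(G,1).$$
The same inequality holds with $L$ in place of $b$, so
$$\big|b^{-1}Q(G,b)-L^{-1}Q(G,L)\big|\le c\,(\ell/b+L^2)\,Q(G,1).$$
By (2.2), $Q(G,1)\le2L^{-1}Q(G,L)$, and (1.9) follows. $\square$

**Proof of Corollary 2.** Let $U$ be uniform on $\{a_0,\dots,a_d\}$, and let $q=(d+1)\min_iF\{a_i\}$. With $\lambda=m/(d+1)^2$, the law $W$ has the convolution factor
$$\prod_{i=1}^de\big(\tfrac\lambda2(E_{a_i-a_0}+E_{a_0-a_i})\big).$$
The atoms of each of these $d$ laws have mass at most $(2\pi)^{-1}\int_{-\pi}^\pi e^{-\lambda(1-\cos t)}dt\le c\lambda^{-1/2}$. By rational independence, each atom of their convolution comes from a single choice of atoms of the factors. Hence $Q(W,0)\le c(F)n^{-d/2}$.

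The first inequality in (1.11) now follows from (2.2) and Theorem 1 with $B=\sigma\sqrt m$, where $\sigma^2$ is the variance of $U$. The second follows from the bound $Q(F^n,b)\le c\,(nD(\widetilde F,b))^{-1/2}$ of Esseen (1968). If $F$ has infinite variance, then $nD(\widetilde F,\sqrt n)\to\infty$ by monotone convergence. $\square$

**Proof of Proposition 1.** (a) For $V=E_a$, the inequalities (2.1) and (2.4) give
$$Q(F^n,b)\ge Q(\widetilde F^{\,n},b)\ge cb\int_{|t|\le1/b}\big|p+qe^{-iat}\widehat U(t)\big|^{2n}dt .$$
Average the right side over $a$ with respect to $U$. By Jensen's inequality, the averaged integrand is at least
$$\big(1-q(1-|\widehat U(t)|^2)\big)^{2n}\ge\widehat W(t)^6,$$
because $1-y\ge e^{-3y/2}$ for $0\le y\le\frac12$. Choose $a$ for which the integral is at least its average, and apply (2.3) to $W^6$.

(b) Let $q=1$, $H=E$ and $b=0$. Let $U$ be uniform on $\{0,a_1,\dots,a_d\}$, with $a_1,\dots,a_d$ linearly independent over the rationals. Identify the group generated by these points with $\mathbf Z^d$, and let $\Sigma$ be the covariance matrix of $U$ there. The law $e(\frac\theta2\widetilde U)$ has covariance matrix $\theta\Sigma$. By the local limit theorem on $\mathbf Z^d$,
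$$\frac{Q(U^n,0)}{Q\big(e(\frac{\theta n}2\widetilde U),0\big)}\longrightarrow\theta^{d/2}\qquad(n\to\infty).$$
The limit is unbounded in $d$, whereas $Q(U^n,B)\le1$. $\square$

**Lemma 4** (cf. Ginibre (1970), Price (2016)). *Let $U$ be arbitrary, $b>0$, and let $f$ be the continuous probability density with characteristic function $\widehat f(t)=\widehat W(t)e^{-b^2t^2/2}$. Then, for all real $x$ and $y$,*
$$f(0)\big(f(x+y)+f(x-y)\big)\ge2f(x)f(y). \tag{2.14}$$

*Proof.* By Fourier inversion, $4\pi^2$ times the difference of the two sides equals
$$\iint(\cos xt-\cos xs)(\cos yt-\cos ys)\,\widehat f(t)\widehat f(s)\,dt\,ds .$$
Substitute $t=u+v$ and $s=u-v$, and put $\kappa(u)=e^{-b^2u^2}\sin xu\,\sin yu$. Let $Y_1,Y_2,\dots$ be independent with law $\widetilde U$. The integral becomes
$$8e^{-m}\iint\kappa(u)\kappa(v)\exp\{m\,\mathbf E\cos uY_1\cos vY_1\}\,du\,dv .$$
Expanding the exponential, we see that it equals
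$$8e^{-m}\sum_{k=0}^\infty\frac{m^k}{k!}\,\mathbf E\Big(\int\kappa(u)\prod_{i=1}^k\cos uY_i\,du\Big)^2\ge0.\qquad\square$$

**Proof of Theorem 3.** Let $0<b\le B$, let $f$ be as in Lemma 4, and put $h(x)=\int f(x-s)\,H\{ds\}$. Thus $h$ is the density of the convolution of $HW$ with the centered normal law of variance $b^2$.

Replace $x$ by $x-s$ in (2.14) and integrate with respect to $H\{ds\}$. Then multiply by $e^{-y^2/2B^2}$ and integrate over $y$. The result is
$$f(0)\int h(x+y)\,e^{-y^2/2B^2}dy\ge h(x)\int f(y)\,e^{-y^2/2B^2}dy. \tag{2.15}$$
By (2.1) and the last inequality in (2.4), the integral on the left is at most $c\,Q(HW,B)$. The integral on the right equals
$$\frac B{\sqrt{2\pi}}\int\widehat W(t)\,e^{-(b^2+B^2)t^2/2}dt,$$
which is at least $c\,Q(W,B)$ by (2.3). Finally, $f(0)\le cb^{-1}Q(W,b)$ by (2.4), and $\sup_xh(x)\ge cb^{-1}Q(HW,b)$. Taking the supremum over $x$ in (2.15) proves (1.12).

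To prove (1.13), note that
$$|\widehat F|\le1-q(1-|\widehat U|)\le\exp\{-\tfrac q2(1-|\widehat U|^2)\}.$$
Hence, by (2.3) and (2.4),
$$Q(H^2F^n,b)\le cb\int_{|t|\le1/b}|\widehat H(t)|^2\,\widehat W(t)\,dt\le c\,Q(\widetilde HW,b).$$
It remains to apply (1.12) with $\widetilde H$ in place of $H$. $\square$
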